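\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtcolorbox{bluebox}{colback=blue!3!white,colframe=blue!60!black}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hk}{\hat{\kappa}}
\newcommand{\TM}{\mathrm{TM}}
\allowdisplaybreaks

\title{A Short Proof of the Exact Trade-off in Estimating\\ the Number of Byzantine Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning defends against Byzantine clients with a robust aggregator, which is tuned to an estimate $\hf$ of their true number $f$. For $n$ clients and $f\le\hf<n/2$, Chen, Zhang and Huang proved that the best robustness coefficient lies between $\hf/(n-f-\hf)$ and $84$ times this value. Their upper bound combines separate analyses of Krum and of nearest neighbor mixing. We give a short, self-contained proof that uses the ordinary coordinate-wise trimmed mean. It consists of one comparison of averages and one application of the Cauchy--Schwarz inequality. It also replaces $84$ by $1$, so the trimmed mean is exactly optimal, in every dimension and for all $f\le\hf$ at once. We further give short proofs of the accompanying convergence bounds for federated learning, whose error floors now agree exactly as the stepsize tends to zero.
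\end{abstract}

\section{Introduction}
In federated learning \citep{mcmahan2017}, a server trains a model by combining updates that $n$ clients compute on their private data. If the updates are simply averaged, a single Byzantine client can move the model anywhere. The usual remedy is a robust aggregator such as Krum \citep{blanchard2017} or the coordinate-wise trimmed mean (CWTM) \citep{yin2018}. The server does not know the number $f$ of Byzantine clients, so it sets up the aggregator to tolerate some number $\hf$ of them.

\citet{chen2025} determined the cost of this choice up to a constant. Their main theorem (Theorem 2 there) states that, for $f\le\hf<n/2$, an aggregator that tolerates $\hf$ Byzantine clients also tolerates $f$ of them, that its robustness coefficient is then at least $\frac{\hf}{n-f-\hf}$, and that some such aggregator has coefficient at most $\frac{84\hf}{n-f-\hf}$. The last claim carries most of the difficulty, and it is what makes their convergence bounds tight in order. Since the available bounds for the standard aggregators were too weak, they proved it by composing Krum with nearest neighbor mixing (NNM) and analyzing both stages. This leads to the following question.
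\begin{bluebox}
\textit{\textbf{Q:} Can a single elementary aggregator be shown to reach $\frac{\hf}{n-f-\hf}$ by a direct argument?}
\end{bluebox}

\subsection{Our Contributions}
We show that CWTM reaches this value exactly. In each coordinate, the trimmed mean is at most the average of those honest values that are not among the $\hf$ smallest inputs. This comparison removes all Byzantine values from the problem, and the Cauchy--Schwarz inequality then gives the bound. The complete argument is in Section \ref{sec:item3} and needs no auxiliary lemma. Together with two short arguments in Appendix \ref{app:agg}, it proves all of Theorem 2 of \citet{chen2025}, with the best possible constant $1$ in place of $84$.

To cover the learning side of the trade-off as well, we reprove their convergence lower and upper bounds (Theorems 4 and 5 there). The upper bound holds under the same assumptions and stepsizes, with smaller constants. We do not revisit their separate counterexamples for $\hf<f$.

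\subsection{Related Works}
\citet{allouah2023} introduced $(f,\kappa)$-robustness and NNM. For $\hf=f$ they proved the lower bound $\frac{f}{n-2f}$, and an upper bound for CWTM that is larger by the unbounded factor $\frac{6(n-f)}{n-2f}$. The same CWTM bound is used in recent work \citep{xiang2026,wang2026}. \citet{yang2025} treated $f=0$ and obtained the sharp value $\frac{\hf}{n-\hf}$ for CWTM, so that case of our result is theirs. \citet{bareilles2026} improved the constant for Krum and analyzed MultiKrum. \citet{paz2026} found the exact coefficient of majority vote on sign vectors. To our knowledge, the exact optimality of CWTM for general $f\le\hf$ has not been observed before.

Our tools are classical. The bound on the distance between the mean of a subsample and the mean of the whole sample appears in \citet{mallows1969}, and its one-point case is known as Samuelson's inequality \citep{samuelson1968}. Controlling a contaminated trimmed mean through the uncontaminated values is a familiar idea, used for example by \citet{yin2018}. The reduction to one coordinate is Lemma 2 of \citet{allouah2023}. Our contribution is to choose a subsample for which these steps lose nothing. Each step is proved below.

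\section{Preliminaries}
\textbf{Notation: } Write $[n]=\{1,\ldots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. For vectors $x_i\in\R^d$ and a nonempty set $S\subset[n]$, define the mean and variance
\[
\overline{x}_S=\frac{1}{|S|}\sum_{i\in S}x_i,\qquad
\sigma_S^2(x)=\frac{1}{|S|}\sum_{i\in S}\|x_i-\overline{x}_S\|^2 .
\]

\noindent\textbf{Federated Learning Problem with Byzantine Clients: } The honest clients form a set $\cH\subset[n]$ of size $n-f>n/2$, which is hidden from the server. Each $k\in\cH$ holds a loss $\ell_k:\R^d\to\R$. The goal is to minimize $\ell_{\cH}=\frac{1}{|\cH|}\sum_{k\in\cH}\ell_k$.

\medskip
\noindent\textbf{Federated Robust Averaging (FedRo) Algorithm: } Fix an initial model $w_0$, a stepsize $\gamma>0$, a number $H\ge1$ of local steps and an aggregator $\A:(\R^d)^n\to\R^d$. In round $t$, each honest client starts from $w_{t,0}^{(k)}=w_t$, computes
\[
w_{t,h+1}^{(k)}=w_{t,h}^{(k)}-\gamma\nabla\ell_k(w_{t,h}^{(k)}),\qquad h=0,\ldots,H-1,
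\]
and sends $w_t^{(k)}=w_{t,H}^{(k)}$. A Byzantine client sends any vector $w_t^{(k)}$. The server then sets
\[
w_{t+1}=w_t+\A\big(\{w_t^{(k)}-w_t\}_{k=1}^n\big).
\]

\section{Aggregation Error Analysis}\label{sec:agg}
We measure an aggregator by the criterion of \citet{allouah2023}.
\begin{definition}[$(f,\kappa)$-robust aggregator]
Let $\kappa\ge0$ and let $0\le f<n/2$ be an integer. We call $\A$ $(f,\kappa)$-robust if
\begin{align}
\|\A(x_1,\ldots,x_n)-\overline{x}_S\|^2\le\kappa\,\sigma_S^2(x)\label{eq:robust}
\end{align}
for all $x_1,\ldots,x_n\in\R^d$ and all $S\subset[n]$ with $|S|=n-f$.
\end{definition}
\begin{definition}[CWTM]
For an integer $0\le\hf<n/2$, the aggregator $\TM_{\hf}$ acts on each coordinate separately. It sorts the $n$ input values, drops the first $\hf$ and the last $\hf$, and returns the average of the other $n-2\hf$.
\end{definition}
Table \ref{table:kappa} compares the earlier bounds with the one proved here.

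\begin{table}[h]
\centering
\caption{Bounds on the coefficient $\kappa$ under $f$ Byzantine clients, for aggregators that tolerate $\hf$ of them. The first three rows are as tabulated by \citet{chen2025}.}\label{table:kappa}
\smallskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcccc}
\hline
Source & Range & Aggregator & Upper bound & Lower bound\\ \hline
\citet{allouah2023} & $f=\hf$ & CWTM & $\frac{6\hf(n-\hf)}{(n-2\hf)^2}$ & $\frac{\hf}{n-2\hf}$\\
\citet{yang2025} & $f=0$ & CWTM & $\frac{\hf}{n-\hf}$ & $\frac{\hf}{n-\hf}$\\
\citet{chen2025} & $f\le\hf$ & Krum$\circ$NNM & $\frac{84\hf}{n-f-\hf}$ & $\frac{\hf}{n-f-\hf}$\\
Theorem \ref{thm:agg} & $f\le\hf$ & CWTM & $\frac{\hf}{n-f-\hf}$ & $\frac{\hf}{n-f-\hf}$\\ \hline
\end{tabular}
\end{table}

\subsection{Aggregation Error for Non-underestimation (\texorpdfstring{$\hf\ge f$}{f-hat >= f})}
\begin{thm}\label{thm:agg}
Let $0\le f\le\hf<n/2$ be integers. The following hold in every dimension $d\ge1$.
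\begin{enumerate}
\item\label{item:mono} Every $(\hf,\hk)$-robust aggregator is $(f,\hk)$-robust.
\item\label{item:lower} If an aggregator is both $(\hf,\hk)$-robust and $(f,\kappa)$-robust, then $\kappa\ge\frac{\hf}{n-f-\hf}$.
\item\label{item:upper} $\TM_{\hf}$ is $(f,\kappa)$-robust with $\kappa=\frac{\hf}{n-f-\hf}$.
\end{enumerate}
\end{thm}
\noindent\textbf{Remark: } Items \ref{item:mono} and \ref{item:lower} are the first two items of Theorem 2 of \citet{chen2025}. Appendix \ref{app:agg} gives condensed versions of their arguments. Their third item asks for an $(\hf,\hk)$-robust aggregator with $\kappa\le\frac{84\hf}{n-f-\hf}$. The aggregator $\TM_{\hf}$ meets this requirement for every $\hk$ for which an $(\hf,\hk)$-robust aggregator exists. Indeed, at $f=\hf$, Item \ref{item:lower} gives $\hk\ge\frac{\hf}{n-2\hf}$, and Item \ref{item:upper} shows that $\TM_{\hf}$ is $\big(\hf,\frac{\hf}{n-2\hf}\big)$-robust.

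\subsection{Proof of Item \ref{item:upper} of Theorem \ref{thm:agg}}\label{sec:item3}
Both sides of Eq.~(\ref{eq:robust}) are sums over coordinates, so it suffices to treat $d=1$. Fix $S$ with $|S|=n-f$, and let $z=\TM_{\hf}(x_1,\ldots,x_n)$. After translating, reflecting and relabeling the inputs, we may assume that $\overline{x}_S=0$, $z\ge0$ and $x_1\le\cdots\le x_n$. Set
\[
U=\{i\in S: i>\hf\},\qquad\text{so that}\qquad |S\setminus U|\le\hf,\qquad |U|\ge n-f-\hf\ge n-2\hf>0.
\]
Among the numbers $x_{\hf+1},\ldots,x_n$, the value $z$ averages the $n-2\hf$ smallest, while $\overline{x}_U$ averages at least that many. Hence
\begin{align}
0\le z\le\overline{x}_U.\label{eq:compare}
\end{align}
Let $p=|U|/|S|$. On $S$, the indicator $\mathbf{1}_U$ has mean $p$ and variance $p(1-p)$. Since $\overline{x}_S=0$, the Cauchy--Schwarz inequality gives
\begin{align}
p\,\overline{x}_U=\frac{1}{|S|}\sum_{i\in S}\big(\mathbf{1}_U(i)-p\big)x_i\le\sqrt{p(1-p)}\;\sigma_S(x).\label{eq:cs}
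\end{align}
By Eqs.~(\ref{eq:compare}) and (\ref{eq:cs}),
\[
z^2\le\frac{1-p}{p}\,\sigma_S^2(x)=\frac{|S\setminus U|}{|U|}\,\sigma_S^2(x)\le\frac{\hf}{n-f-\hf}\,\sigma_S^2(x),
\]
which is Eq.~(\ref{eq:robust}).\qed

\subsection{Summary: Exact Trade-off in Estimating \texorpdfstring{$f$}{f} for Aggregators}
Among aggregators that tolerate $\hf$ Byzantine clients, the smallest coefficient under $f\le\hf$ of them is exactly $\frac{\hf}{n-f-\hf}$. CWTM attains it without knowing $f$. The coordinate-wise median, with the two middle values averaged for even $n$, is the case $\hf=\lfloor\frac{n-1}{2}\rfloor$. Its exact coefficient is therefore $\frac{n-1}{n-2f+1}$ for odd $n$ and $\frac{n-2}{n-2f+2}$ for even $n$. For odd $n$, this extends the value found by \citet{paz2026} from sign vectors to all inputs.

\section{Convergence Analysis}
We work under the four assumptions of \citet{chen2025}.
\begin{assum}[Loss bound]\label{as:bound}
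The infimum $\ell^*=\inf_w\ell_{\cH}(w)$ is finite.
\end{assum}
\begin{assum}[Smoothness]\label{as:smooth}
For some $L>0$, every $\nabla\ell_k$ with $k\in\cH$ is $L$-Lipschitz.
\end{assum}
\begin{assum}[Heterogeneity bound]\label{as:hetero}
For some $G>0$ and all $w$,
$\frac{1}{|\cH|}\sum_{k\in\cH}\|\nabla\ell_k(w)-\nabla\ell_{\cH}(w)\|^2\le G^2$.
\end{assum}
\begin{assum}[Polyak-{\L}ojasiewicz condition]\label{as:PL}
For some $\mu>0$ and all $w$, $\|\nabla\ell_{\cH}(w)\|^2\ge2\mu\,(\ell_{\cH}(w)-\ell^*)$.
\end{assum}
For the iterates of FedRo, we write the two convergence metrics as
\[
M_T=\frac1T\sum_{t=0}^{T-1}\|\nabla\ell_{\cH}(w_t)\|^2,\qquad \Delta_T=\ell_{\cH}(w_T)-\ell^*.
\]

\subsection{Convergence Rate for Non-underestimation (\texorpdfstring{$\hf\ge f$}{f-hat >= f})}
\begin{thm}[Lower bound]\label{thm:lower}
Let $0\le f\le\hf<n/2$, $G>0$ and $0<\mu\le L$. There are an honest set of size $n-f$, losses satisfying Assumptions \ref{as:bound}--\ref{as:PL} and a Byzantine strategy with the following property. For every $(\hf,\hk)$-robust aggregator and all $w_0$, $\gamma$ and $H$, either FedRo stays at $w_0$ forever, or
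\begin{align}
\limsup_{T\to\infty}M_T\ge\frac{\hf G^2}{n-f-\hf},\qquad
\limsup_{T\to\infty}\Delta_T\ge\frac{\hf G^2}{2\mu(n-f-\hf)}.\label{eq:lower}
\end{align}
\end{thm}
\noindent\textbf{Remark: } This is Theorem 4 of \citet{chen2025}. The proof in Appendix \ref{app:lower} uses their quadratic example, and merges their bounded cases by averaging the iterates.

\begin{thm}[Upper bound]\label{thm:upper}
Under Assumptions \ref{as:bound}--\ref{as:hetero}, run FedRo with $f$ Byzantine clients and an $(f,\kappa)$-robust aggregator. Suppose that $\eta=\gamma H\le1/L$ and $\rho=(1+\sqrt\kappa)L\gamma(H-1)<1$, and put $B=\big(\frac{\sqrt\kappa+\rho}{1-\rho}\big)^2G^2$. Then, for all $T\ge1$,
\begin{align}
M_T\le\frac{2\Delta_0}{(1-\rho)\eta T}+B.\label{eq:grad}
\end{align}
If Assumption \ref{as:PL} also holds, then
\begin{align}
\Delta_T\le e^{-(1-\rho)\mu\eta T}\Delta_0+\frac{B}{2\mu}.\label{eq:gap}
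\end{align}
In particular, let $c'=\max(4\sqrt2,\sqrt{384\kappa})$. The stepsize $\gamma=\frac{1}{c'LHT^{1/3}}$ gives
\begin{align}
M_T\le\frac{3c'L\Delta_0+G^2}{T^{2/3}}+4\kappa G^2.\label{eq:grad2}
\end{align}
Under Assumption \ref{as:PL}, the stepsize $\gamma=\frac{1}{c'LHT^{1-\beta}}$ with $\beta\in(0,1)$ gives
\begin{align}
\Delta_T\le\exp\Big(-\frac{3\mu T^\beta}{4c'L}\Big)\Delta_0+\frac{G^2}{2\mu T^{2-2\beta}}+\frac{2\kappa G^2}{\mu}.\label{eq:gap2}
\end{align}
\end{thm}
\noindent\textbf{Remark: } Eqs.~(\ref{eq:grad2}) and (\ref{eq:gap2}) imply Theorem 5 of \citet{chen2025} term by term. That theorem has $16H$ and $90$ in place of $3$ and $4$ in Eq.~(\ref{eq:grad2}). In Eq.~(\ref{eq:gap2}) it has $\frac18$ in place of $\frac34$, and its last term is $45\kappa G^2/\mu$.

\medskip
\noindent\textbf{Proof Sketch of Theorem \ref{thm:upper}: } We treat a whole round as one inexact gradient step with stepsize $\eta$. Its direction differs from the true gradient $g$ by at most $(1-\rho)\sqrt B+\rho\|g\|$, so the loss falls by at least $\frac{(1-\rho)\eta}{2}(\|g\|^2-B)$. Viewing robust aggregation as an inexact gradient is an established idea \citep{allouah2023,gaucher2026}. The full proof is in Appendix \ref{app:upper}.

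\subsection{Summary: Exact Trade-off in Estimating \texorpdfstring{$f$}{f} for Federated Learning}
For FedRo with $\TM_{\hf}$, Theorem \ref{thm:agg} allows $\kappa=\frac{\hf}{n-f-\hf}$ in Theorem \ref{thm:upper}. When $H=1$ we have $\rho=0$, so the error floors $B$ and $\frac{B}{2\mu}$ equal the lower bounds (\ref{eq:lower}) for every $\gamma\le1/L$. When $H>1$, they tend to these lower bounds as $\gamma\to0$.

\medskip
\noindent\textbf{Comparison with Related Works: } To obtain their bound on $\kappa$, \citet{chen2025} split the error of each NNM output into three sums and convert pairwise distances into a variance. They then bound the score and the error of Krum, and compose the two estimates. The CWTM analysis of \citet{allouah2023} compares $S$ with the set of retained indices, and so has to control the Byzantine values that survive trimming. Eq.~(\ref{eq:compare}) avoids all of these steps because $U\subset S$. It gives no information on Krum or NNM themselves, which the theorem does not require. It does apply to the aggregator used in the experiments of \citet{chen2025}, which is CWTM.

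\section{Conclusion}
A comparison of two averages and the Cauchy--Schwarz inequality show that the trimmed mean attains the lower bound $\frac{\hf}{n-f-\hf}$. This gives a short proof of the trade-off theorem of \citet{chen2025} and determines its constant, both for aggregation and for the small-stepsize error floor of FedRo.

\appendix
\part*{Appendix}

\section{Remaining Proof of Theorem \ref{thm:agg}}\label{app:agg}
\subsection{Proof of Item \ref{item:mono}}
Let $z$ be the output of an $(\hf,\hk)$-robust aggregator on $x_1,\ldots,x_n$, and let $|S|=n-f$. Draw $R$ uniformly from the subsets of $S$ of size $n-\hf$. By symmetry, the expected average over $R$ of any fixed family equals its average over $S$. Therefore
\[
\|z-\overline{x}_S\|^2
\overset{(a)}{\le}\E\|z-\overline{x}_R\|^2
\overset{(b)}{\le}\hk\,\E\,\sigma_R^2(x)
\overset{(c)}{\le}\hk\,\E\frac{1}{|R|}\sum_{i\in R}\|x_i-\overline{x}_S\|^2
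=\hk\,\sigma_S^2(x).
\]
Here (a) is Jensen's inequality, (b) is robustness, and (c) holds because $\overline{x}_R$ minimizes the mean squared distance to $\{x_i\}_{i\in R}$.\qed

\subsection{Proof of Item \ref{item:lower}}
The claim is trivial for $\hf=0$, so let $\hf\ge1$. Take $x_1=\cdots=x_{\hf}$ equal to a unit vector, and all other inputs equal to $0$. The last $n-\hf$ inputs have zero variance, so $(\hf,\hk)$-robustness forces the output $0$. For $S=[n-f]$ and $\theta=\frac{\hf}{n-f}\in(0,1)$, Eq.~(\ref{eq:robust}) reads $\theta^2\le\kappa\,\theta(1-\theta)$. Thus $\kappa\ge\frac{\theta}{1-\theta}=\frac{\hf}{n-f-\hf}$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
For $\hf=0$ the bounds are trivial, and we may take every loss to be $\frac\mu2\|w\|^2$. Otherwise let $\cH=[n-f]$ and $\theta=\frac{\hf}{n-f}$, and choose $b\in\R^d$ with $\mu^2\theta(1-\theta)\|b\|^2=G^2$. Set
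\[
\ell_k(w)=\frac\mu2\|w-b\|^2\quad(k\le\hf),\qquad \ell_k(w)=\frac\mu2\|w\|^2\quad(k>\hf),
\]
and let the Byzantine clients follow the protocol with these losses. Then
\begin{align}
\nabla\ell_{\cH}(w)=\mu(w-\theta b),\qquad \ell_{\cH}(w)-\ell^*=\frac{1}{2\mu}\|\nabla\ell_{\cH}(w)\|^2,\label{eq:example}
\end{align}
and the honest gradients have variance $G^2$. So Assumptions \ref{as:bound}--\ref{as:PL} hold.

The last $n-\hf$ clients all produce the update $(r-1)w_t$, where $r=(1-\gamma\mu)^H$. Robustness forces the aggregator to return this update, so $w_t=r^tw_0$. Suppose this sequence is not constant, so that $w_0\ne0$ and $r\ne1$. If $|r|>1$, then $\|\nabla\ell_{\cH}(w_t)\|\to\infty$ and $M_T\to\infty$. If $-1\le r<1$, then $\frac1T\sum_{t<T}w_t\to0$, and Jensen's inequality gives
\[
M_T\ge\mu^2\Big\|\frac1T\sum_{t=0}^{T-1}w_t-\theta b\Big\|^2\longrightarrow\mu^2\theta^2\|b\|^2=\frac{\hf G^2}{n-f-\hf}.
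\]
This proves the first bound in Eq.~(\ref{eq:lower}). By Eq.~(\ref{eq:example}), $M_T$ is the average of $2\mu\Delta_0,\ldots,2\mu\Delta_{T-1}$. Hence $\limsup_T2\mu\Delta_T\ge\limsup_TM_T$, which proves the second bound.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\subsection{Error of One Round}
Fix a round $t$. For $k\in\cH$, put
\[
g_k=\nabla\ell_k(w_t),\qquad v_k=\frac{w_t-w_t^{(k)}}{\eta}=\frac1H\sum_{h=0}^{H-1}\nabla\ell_k(w_{t,h}^{(k)}).
\]
Let $g=\nabla\ell_{\cH}(w_t)$, and let $u=(w_t-w_{t+1})/\eta$ be the direction used by the server.

By smoothness, the numbers $a_h=\|\nabla\ell_k(w_{t,h}^{(k)})-g_k\|$ satisfy $a_0=0$ and $a_{h+1}\le a_h+L\gamma(a_h+\|g_k\|)$. Since $L\gamma h\le1$ and $e^s-1\le2s$ on $[0,1]$, induction gives
\[
a_h\le\big((1+L\gamma)^h-1\big)\|g_k\|\le2L\gamma h\|g_k\|.
\]
Averaging over $h=0,\ldots,H-1$ yields $\|v_k-g_k\|\le L\gamma(H-1)\|g_k\|$. By Assumption \ref{as:hetero}, the average of $\|g_k\|^2$ over $\cH$ is at most $G^2+\|g\|^2$. Therefore
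\[
\varepsilon:=\Big(\frac{1}{|\cH|}\sum_{k\in\cH}\|v_k-g_k\|^2\Big)^{1/2}\le L\gamma(H-1)(G+\|g\|).
\]
The family $\{v_k-g_k\}_{k\in\cH}$ has a mean of norm at most $\varepsilon$ and a standard deviation at most $\varepsilon$. Thus $\|\overline{v}_{\cH}-g\|\le\varepsilon$, and $\sigma_{\cH}(v)\le G+\varepsilon$ by the triangle inequality. The aggregator receives the honest inputs $-\eta v_k$ and returns $-\eta u$, so Eq.~(\ref{eq:robust}) gives $\|u-\overline{v}_{\cH}\|\le\sqrt\kappa\,\sigma_{\cH}(v)$. Altogether,
\begin{align}
\|u-g\|\le\sqrt\kappa\,(G+\varepsilon)+\varepsilon\le(\sqrt\kappa+\rho)G+\rho\|g\|=(1-\rho)\sqrt B+\rho\|g\|.\label{eq:error}
\end{align}

\subsection{Remaining Proof of Theorem \ref{thm:upper}}
By Eq.~(\ref{eq:error}) and convexity of the square, $\|u-g\|^2\le(1-\rho)B+\rho\|g\|^2$. Smoothness and $L\eta\le1$ then give
\begin{align}
\Delta_{t+1}-\Delta_t\le-\eta\langle g,u\rangle+\frac\eta2\|u\|^2
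=\frac\eta2\big(\|u-g\|^2-\|g\|^2\big)
\le-\frac{(1-\rho)\eta}{2}\big(\|g\|^2-B\big).\label{eq:descent}
\end{align}
Summing over $t<T$ and using $\Delta_T\ge0$ proves Eq.~(\ref{eq:grad}).

Now let Assumption \ref{as:PL} hold. If $\ell_{\cH}$ is constant, Eq.~(\ref{eq:gap}) is trivial. Otherwise $\mu\le L$, because a gradient step with stepsize $1/L$ shows that $\|\nabla\ell_{\cH}\|^2\le2L(\ell_{\cH}-\ell^*)$. So $q=(1-\rho)\mu\eta$ lies in $(0,1]$. Substituting $\|g\|^2\ge2\mu\Delta_t$ into Eq.~(\ref{eq:descent}) gives
\[
\Delta_{t+1}-\frac{B}{2\mu}\le(1-q)\Big(\Delta_t-\frac{B}{2\mu}\Big).
\]
Iterating and using $(1-q)^T\le e^{-qT}$ proves Eq.~(\ref{eq:gap}).

Finally, let $\gamma=\frac{1}{c'LHT^{\alpha}}$ with $\alpha\in(0,1)$. Then $\eta=\frac{1}{c'LT^\alpha}\le\frac1L$, and
\[
\rho\le\Big(\frac{1}{\sqrt{32}}+\frac{1}{\sqrt{384}}\Big)\frac{1}{T^{\alpha}}\le\frac{1}{4T^\alpha},\qquad
B\le\frac{32}{9}(\kappa+\rho^2)G^2\le4\kappa G^2+\frac{G^2}{T^{2\alpha}}.
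\]
Since $1-\rho\ge\frac34$, taking $\alpha=\frac13$ in Eq.~(\ref{eq:grad}) gives Eq.~(\ref{eq:grad2}), and taking $\alpha=1-\beta$ in Eq.~(\ref{eq:gap}) gives Eq.~(\ref{eq:gap2}).\qed

\end{document}
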